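# A RANK LAW FOR LEARNING BY NONSYMMETRIC KERNELS AS THE ℓ¹-REGULARIZER VANISHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which learning rates for ℓ¹ regularization in a data dependent kernel space can hold for all small values of the regularization parameter. Outputs are bounded, the noise variance is bounded below, and errors are measured in truncated mean. For every continuous kernel on a compact metric space, such a rate $m^{-\Theta}$ forces the $m\times m$ kernel matrix to have expected rank $O(m^{1-\Theta})$. For each $0<\Theta<1$ this is attained by a smooth nonsymmetric kernel on $[0,1]$ whose integral operator has dense range. When the expected rank is proportional to $m$, the error of a least squares solution has no nonincreasing bound $\varepsilon_m$ with $\sum\sqrt{\varepsilon_m}/m<\infty$. This test is sharp if the least squares solution may be selected freely. In particular, a smooth nonsymmetric kernel allows proportional rank together with error $O(\log^{-2}m)$, which no Mercer kernel does.

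## 1. INTRODUCTION

Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times\mathbb R$, with marginal $\mu$ on $X$ and regression function $f_\rho(x)=\mathbb E(y|x)$. We write $\|\cdot\|$ for the norm of $L^2_\mu$. The task is to approximate $f_\rho$ from an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$. We always assume $|y|\le M$ almost surely. For the lower bounds we also assume

$$\operatorname{Var}(y|x)\ge\sigma^2>0\quad\text{for almost every }x.\tag{1.1}$$

A *kernel* is any continuous function $K:X\times X\to\mathbb R$. It is a *Mercer kernel* if it is symmetric and positive semi-definite. Put $K_t=K(\cdot,t)$ and $L_Kg=\int K_t\,g(t)\,d\mu(t)$. Xiao and Zhou [15] studied the algorithm

$$f_{\mathbf z,\lambda}=\sum_{i=1}^m\hat\alpha_iK_{x_i},\qquad \hat\alpha\in\arg\min_{\alpha\in\mathbb R^m}\Big\{\mathcal E_{\mathbf z}\Big(\sum_i\alpha_iK_{x_i}\Big)+\lambda\|\alpha\|_1\Big\},\tag{1.2}$$

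where $\mathcal E_{\mathbf z}(f)=\frac1m\sum_i(f(x_i)-y_i)^2$. Its output lies in $\mathcal F_{\mathbf x}=\operatorname{span}\{K_{x_i}\}_{i=1}^m$. Under Lipschitz conditions on $K$, regularity conditions on $X$ and $\mu$, and a source condition on $f_\rho$, they proved for $\lambda=m^{-\theta}$ that, with confidence $1-\delta$,

$$\|f_{\mathbf z,\lambda}-f_\rho\|^2\le C\Big(\log\frac4\delta+\log(m+1)\Big)^qm^{-\Theta}.\tag{1.3}$$

Their exponent $\Theta$ is positive only for small $\theta$. For a Lipschitz kernel on $[0,1]$ it requires $\theta<1/4$. Faster rates for a suitably tuned $\lambda$ were obtained later, for example in [12, 13].

We study how far the lower restriction on $\lambda$ can be removed. The answer involves the kernel matrix $A=(K(x_i,x_j))_{i,j=1}^m$, which may be highly singular even when $L_K$ has dense range.

**Definition 1.** A *least squares solution* is a minimizer of $\mathcal E_{\mathbf z}$ over $\mathcal F_{\mathbf x}$. With $\mathcal L_{\mathbf z}$ the set of these solutions, the *unregularized error* and the *relative rank* are

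$$e_m=\mathbb E\min\Big\{1,\ \inf_{f\in\mathcal L_{\mathbf z}}\|f-f_\rho\|^2\Big\},\qquad p_m=\frac{\mathbb E\operatorname{rank}A}{m}.$$

By Lemma 1 below, $e_m$ is a lower bound for the error of (1.2) as $\lambda\to0$. The truncation keeps very rare, badly conditioned samples from dominating the mean. Our main result is the following.

**Theorem 1.** *Let $K$ be any kernel and assume (1.1). Suppose $e_m\le\varepsilon_m$ for a nonincreasing positive sequence satisfying*

$$\sum_{m=1}^\infty\frac{\sqrt{\varepsilon_m}}m<\infty.\tag{1.4}$$

*Then, with a constant $C_0$ depending only on $M$ and $\sigma$,*

$$p_m\le C_0\sum_{k\ge m}\frac{e_k}k\qquad\forall m\ge1.\tag{1.5}$$

*If $K$ is a Mercer kernel, or if $A$ is almost surely nonsingular for every $m$, then (1.4) may be weakened to $\sum\varepsilon_m/m<\infty$.*

So a polynomial rate survives for small $\lambda$ only if the kernel itself enforces sparsity.

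**Corollary 1.** *Assume (1.1). Suppose that, for fixed $C,\Theta>0$, $q\ge0$ and some numbers $\lambda_m>0$, bound (1.3) holds with confidence $1-\delta$ for each $m$, each $0<\delta<1$ and each $0<\lambda\le\lambda_m$. Then*

$$\mathbb E\operatorname{rank}A=O\big(m^{1-\Theta}\log^q(m+1)\big).$$

*For every $\lambda>0$, problem (1.2) has a solution whose expected number of nonzero coefficients obeys the same bound.*

The motivating example in [15] is the multiscale kernel

$$\Phi(x,t)=\sum_{j\ge0}2^{j(n-2s)}\sum_{k\in\mathbb Z^n}\varphi(2^jx-k)\widetilde\varphi(2^jt-k),\qquad s>n/2.$$

**Corollary 2.** *Let $\mu$ be uniform on $X=[0,1]^n$, assume (1.1), and suppose $\operatorname{span}\{K_t:t\in X\}$ is infinite dimensional. Suppose also that one of the following holds:*

*(a) $K$ is real analytic near $X\times X$;*

*(b) $K=\Phi$, where $\varphi,\widetilde\varphi$ are continuous with compact support and $\varphi$ is a polynomial on each cube of the integer grid.*

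*Then $\liminf p_m>0$, and $e_m$ is not $O((\log m)^{-2-c})$ for any $c>0$.*

The exponent $1-\Theta$ in Corollary 1 cannot be lowered. Let $\phi_1=1$ and $\phi_k(x)=\sqrt2\cos((k-1)\pi x)$ for $k\ge2$.

**Theorem 2.** *Let $\mu$ be uniform on $[0,1]$, let $r>0$ and $\Theta=2r/(2r+1)$. There is a $C^\infty$ kernel for which $L_K$ has dense range, $\mathbb E\operatorname{rank}A\asymp m^{1-\Theta}$, and the following holds. If $f_\rho=\sum c_k\phi_k$ with $\sum k^{2r}c_k^2<\infty$, then*

$$\limsup_{\lambda\to0}\|f_{\mathbf z,\lambda}-f_\rho\|^2\le\Delta(\mathbf z),\qquad\text{where }\ \mathbb E\min\{1,\Delta\}=O(m^{-\Theta}).$$

*Every $f_\rho=L_Kg$ with $g\in L^2_\mu$ is of this form, and then*

$$\|f_{\mathbf z,\lambda}-f_\rho\|^2\le\Delta(\mathbf z)+8\lambda\|g\|\qquad\forall\lambda>0.$$

Here $m^{-\Theta}$ is the classical minimax order for smoothness $r$. The condition $f_\rho=L_Kg$ follows from the source condition of [15] with any index at least one. Under it, every choice $\lambda=m^{-\theta}$ gives the exponent $\min\{\theta,\Theta\}$.

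The square root in (1.4) is also necessary.

**Theorem 3.** *Let $\mu$ be uniform on $[0,1]$, let $0<p<1$, and let $\varepsilon_m$ be a nonincreasing positive sequence for which (1.4) fails. There is a $C^\infty$ kernel such that $p_m=p$ for all $m$, almost surely every least squares solution interpolates all data with $x_i<p$, and*

$$e_m=O(\varepsilon_m+1/m)$$

*whenever $f_\rho$ lies in the range of $L_K$.*

Thus a nonsymmetric kernel can have $p_m=0.99$ and $e_m=O(\log^{-2}m)$. Under (1.1), a Mercer kernel with $p_m=0.99$ cannot even have $e_m=O((\log m)^{-1-c})$.

**Remark 1.** The solution in Theorem 3 is selected by its $L^2_\mu$ distance to $f_\rho$. For $f_\rho=0$ it is the least squares solution of smallest $L^2_\mu$ norm. We do not claim that it is the limit of (1.2). So Theorem 1 is sharp for algorithm (1.2) in the polynomial range, and for general least squares solutions in the logarithmic range. Whether the limit of (1.2) can reach $\log^{-2}m$ at proportional rank is left open.

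**Remark 2.** The closest earlier result known to us is due to Li, Zhang and Lin [9]. They exclude polynomial rates for interpolation with Hölder continuous Mercer kernels, assuming two-sided polynomial eigenvalue bounds and an embedding condition. Their bound holds at every large $m$, whereas ours concerns a sum over $m$. On the other hand, Theorem 1 needs no symmetry, spectral information or invertibility, and it is quantitative at every rank.

For Laplace and certain Sobolev kernels, interpolation is inconsistent [3, 5, 11]. Lower bounds for feature maps independent of the sample are given in [7]. Positive results are known for slowly decaying spectra with independent coordinates [1], for kernels changing with $m$ [5], and for nonsymmetric kernels trained on the data [6]. All our kernels are fixed.

## 2. DECOMPOSITION OF THE HYPOTHESIS SPACE

We replace $X$ by the support of $\mu$, so that $\|\cdot\|$ is a norm on $C(X)$. This changes neither $e_m$ nor $p_m$. Condition (1.1) is assumed in Sections 2, 4 and 5.

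**Lemma 1.** *For any measurable choice of minimizers in (1.2),*
$$e_m\le\liminf_{\lambda\to0}\mathbb E\min\{1,\|f_{\mathbf z,\lambda}-f_\rho\|^2\}.$$

*Proof.* Let $\alpha^*$ be a coefficient vector of some $f^*\in\mathcal L_{\mathbf z}$. Comparison in (1.2) gives $\|\hat\alpha\|_1\le\|\alpha^*\|_1$ and $\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})\le\mathcal E_{\mathbf z}(f^*)+\lambda\|\alpha^*\|_1$. So the coefficients stay bounded, and all limit points as $\lambda\to0$ give least squares solutions. Apply Fatou's lemma. ∎

Let $P$ be the orthogonal projection of $\mathbb R^m$ onto the range of $A$, which is $\{f|_{\mathbf x}:f\in\mathcal F_{\mathbf x}\}$. Put $Z_{\mathbf x}=\{f\in\mathcal F_{\mathbf x}:f|_{\mathbf x}=0\}$, and let $\Pi$ be the $L^2_\mu$ projection onto $Z_{\mathbf x}$.

**Definition 2.** The *cardinal function* $u_i$ is the unique element of $\mathcal F_{\mathbf x}$ that is orthogonal to $Z_{\mathbf x}$ and satisfies $u_i(x_k)=P_{ki}$ for all $k$. The *leverage* of $x_i$ is $P_{ii}$. We set
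$$V(\mathbf x)=\sum_{i=1}^m\|u_i\|^2,\qquad v_m=\mathbb E\min\{1,V(\mathbf x)\}.$$

These objects are measurable in $\mathbf x$ and equivariant under permutations of the sample. From the definition,

$$f=\Pi f+\sum_if(x_i)u_i\qquad\forall f\in\mathcal F_{\mathbf x},\tag{2.1}$$

and $\mathcal L_{\mathbf z}=\sum_iy_iu_i+Z_{\mathbf x}$. Since $P$ is an orthogonal projection,

$$\sum_{k\ne i}u_i(x_k)^2=P_{ii}(1-P_{ii}),\qquad 1-P_{ii}=\min_{f\in\mathcal F_{\mathbf x}}\Big\{(f(x_i)-1)^2+\sum_{k\ne i}f(x_k)^2\Big\},\tag{2.2}$$

and the minimum is attained at $u_i$. Suppose the sample is extended to $m'$ points, with projection $P'$. Testing the new minimum with the old $u_i$ gives

$$P'_{ii}\ge P_{ii}-\sum_{m<k\le m'}u_i(x_k)^2\qquad(i\le m).\tag{2.3}$$

**Lemma 2.** *We have $v_m\le C_0e_m$, where $C_0$ depends only on $M$ and $\sigma$.*

*Proof.* Condition on $\mathbf x$ and put $\xi_i=y_i-f_\rho(x_i)$. Applying $I-\Pi$ shows that every $f\in\mathcal L_{\mathbf z}$ satisfies
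$$\|f-f_\rho\|^2\ge Y:=\Big\|b+\sum_i\xi_iu_i\Big\|^2,$$
where $b$ depends only on $\mathbf x$. The $\xi_i$ are independent, centered and bounded by $2M$. Hence
$$\mathbb EY\ge\|b\|^2+\sigma^2V,\qquad \mathbb EY^2\le8\|b\|^4+24(2M)^4V^2.$$
By the Paley–Zygmund inequality, $Y\ge\sigma^2V/2$ with a probability bounded below in terms of $M/\sigma$. Integrating over $\mathbf x$ proves the lemma. ∎

The next lemma uses exchangeability of leverages, a device known from linear least squares [10].

**Lemma 3.** *For every $m$, $\ p_m\le p_{m+1}+v_m/m$.*

*Proof.* Take $m'=m+1$ in (2.3). The rank cannot decrease when a point is added, so we also have $\sum_{i\le m}P'_{ii}\ge\operatorname{tr}P'-1\ge\operatorname{tr}P-1$. Together,
$$\sum_{i\le m}P'_{ii}\ge\operatorname{tr}P-\min\Big\{1,\sum_{i\le m}u_i(x_{m+1})^2\Big\}.$$
The left side has mean $mp_{m+1}$. By Jensen's inequality in $x_{m+1}$, the minimum has mean at most $v_m$. ∎

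To prove (1.5) it remains to show that $p_m\to0$ along a subsequence. This step must use continuity. For the discontinuous function $K(x,t)=\mathbf 1_{\{x=t\}}$ and nonatomic $\mu$, one has $v_m=0$ and $p_m=1$.

## 3. ESTIMATING THE DIAGONAL VALUES

We show that small subspaces cannot reduce the sections $K_t$ to narrow spikes at $t$ on all scales. Mercer's expansion is not available for general continuous kernels [8]. We shall see that the spikes would themselves produce an expansion to which a trace formula applies. The following form of that formula is proved by the usual averaging argument; see [2].

**Lemma 4.** *Let $E\subset X$ be measurable. Suppose $K(x,t)=\sum_\nu a_\nu(x)b_\nu(t)$ in $L^2(E\times E)$, where $a_\nu\in C(X)$ and $\sum_\nu\|a_\nu\|\,\|b_\nu\|_{L^2(E)}<\infty$. Then*
$$\int_EK(t,t)\,d\mu=\int_E\sum_\nu a_\nu b_\nu\,d\mu.$$

*Proof.* Partition $E$, up to a null set, into finitely many sets $B$ of positive measure. Let $Q$ be the operator that averages over these sets. Then
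$$\sum_B\frac1{\mu(B)}\int_{B\times B}K\,d\mu\,d\mu=\sum_\nu\langle Qa_\nu,b_\nu\rangle_{L^2(E)}.$$
Let the largest diameter tend to zero. By uniform continuity, the left side tends to $\int_EK(t,t)d\mu$ and $Qa_\nu\to a_\nu$ in $L^2(E)$. Since $Q$ is a contraction, dominated convergence applies on the right. ∎

**Proposition 1.** *Let $W_1\subset W_2\subset\cdots$ be finite dimensional subspaces of $C(X)$, and let $\|\cdot\|_j$ be inner product norms on $C(X)$. Put*
$$c_j(t)=\max\{f(t)^2:f\in W_{j+1},\ \|f\|_j\le1\}.$$
*For $t$ in a measurable set $E$, let $f_{j,t}\in W_j+\mathbb RK_t$ depend measurably on $t$ and satisfy $f_{j,t}(t)=1$. If $\int_E\|f_{j,t}\|^2d\mu(t)\to0$ and*

$$\sum_j\Big(\int_Xc_j\,d\mu\Big)^{1/2}\Big(\int_E\big(\|f_{j,t}\|_j+\|f_{j+1,t}\|_j\big)^2d\mu(t)\Big)^{1/2}<\infty,\tag{3.1}$$

*then $\mu(E)=0$.*

*Proof.* Suppose $\mu(E)>0$, and set
$$\gamma_j(t)=\sqrt{c_j(t)}\,\big(\|f_{j,t}\|_j+\|f_{j+1,t}\|_j\big).$$
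By (3.1) and the Schwarz inequality, $\sum_j\gamma_j<\infty$ almost everywhere on $E$. We drop finitely many indices and pass to a subset of positive measure. We may then assume that $\sum_j\gamma_j<\infty$ and all $\gamma_j\le1/2$ everywhere on $E$, and that $\int_E\|f_{1,t}\|^2d\mu<\infty$.

If $f_{j,t}$ belonged to $W_{j+1}$, we would have $1=f_{j,t}(t)\le\gamma_j(t)$. So $f_{j,t}\notin W_j$, and there is a unique number $s_j(t)\ne0$ with
$$R_{j,t}:=s_j(t)f_{j,t}\in K_t+W_j.$$
The difference $D_{j,t}=R_{j,t}-R_{j+1,t}$ lies in $W_{j+1}$. Evaluating it at $t$ gives
$$|s_j(t)-s_{j+1}(t)|\le\gamma_j(t)\max\{|s_j(t)|,|s_{j+1}(t)|\}.$$
Thus $s_{j+1}/s_j$ lies between $1-\gamma_j$ and $(1-\gamma_j)^{-1}$. It follows that $s_j(t)$ has a finite limit $s_\infty(t)\ne0$. Shrink $E$ again so that $s_\infty$ has constant sign and $|s_j|\le L$ for all $j$, with a constant $L$.

Put $D_{0,t}=K_t-R_{1,t}\in W_1$. Since $R_j\to0$ in $L^2(X\times E)$, we have $K(x,t)=\sum_{j\ge0}D_{j,t}(x)$ in that space. For $j\ge1$, write $D_{j,t}=\sum_kb_{jk}(t)a_{jk}$ in an orthonormal basis $\{a_{jk}\}_k$ of $(W_{j+1},\|\cdot\|_j)$. Then $c_j=\sum_ka_{jk}^2$, and
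$$\sum_k\|a_{jk}\|\,\|b_{jk}\|_{L^2(E)}\le\Big(\int_Xc_j\,d\mu\Big)^{1/2}\Big(\int_E\|D_{j,t}\|_j^2\,d\mu\Big)^{1/2}.$$
This is at most $L$ times the $j$th term of (3.1). The term $D_0$ contributes finitely many products with square integrable factors. So Lemma 4 applies.

On the diagonal the expansion telescopes to
$$\sum_{j\ge0}D_{j,t}(t)=K(t,t)-s_\infty(t).$$
Hence $\int_Es_\infty\,d\mu=0$, which is impossible. ∎

## 4. ESTIMATING THE LEVERAGE

Assume the hypotheses of Theorem 1. We may take $\varepsilon_m\le1$. Put $a_j=\varepsilon_{2^j}$. Let $b_j=1$ in the general case, and let $b_j=a_j$ in the Mercer and nonsingular cases. Both sequences are nonincreasing. By Cauchy condensation, in each case

$$\sum_ja_j\le\sum_j\sqrt{a_jb_j}<\infty.\tag{4.1}$$

Let $t,x_1,x_2,\dots$ be independent with law $\mu$. Put $\mathbf x_j=(x_1,\dots,x_{2^j})$ and $W_j=\mathcal F_{\mathbf x_j}$. In the sample $(t,\mathbf x_j)$, let $u_{j,t}$ be the cardinal function of $t$, and let $h_j=u_{j,t}(t)$ be its leverage. The letter $C$ denotes constants independent of $j$.

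**Lemma 5.** *Almost surely $\dim Z_{\mathbf x_{j+1}}\le2^{j+1}b_j$. Moreover $\mathbb E\,h_j(1-h_j)\le Cb_j$.*

*Proof.* Both claims are trivial when $b_j=1$. In the nonsingular case, $Z_{\mathbf x}=\{0\}$ and $h_j=1$.

Let $K$ be a Mercer kernel. Then $Z_{\mathbf x}=\{0\}$, because $\alpha^TA\alpha$ is the squared norm of $\sum\alpha_iK_{x_i}$ in the reproducing kernel Hilbert space. If $K_t\notin W_j$, subtract from $K_t$ its projection onto $W_j$ in that space. The result vanishes on $\mathbf x_j$ but not at $t$, so $h_j=1$.

If $K_t\in W_j$, then $u_{j,t}\in W_j$. With the cardinal functions $u_i$ of $\mathbf x_j$, relations (2.1) and (2.2) give $h_j^2\le h_j(1-h_j)\sum_iu_i(t)^2$. In both cases $h_j(1-h_j)\le\min\{1,\sum_iu_i(t)^2\}$. The mean of this is at most $v_{2^j}\le C_0a_j$. ∎

**Proposition 2.** *Almost surely $h_j\to0$.*

*Proof.* Let $G_j$ be the event $V(t,\mathbf x_j)\le1$, and put $\bar u_{j,t}=\mathbf 1_{G_j}u_{j,t}$. Lemma 2 and symmetry give

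$$\operatorname{Prob}(G_j^c)\le C_0a_j,\qquad\operatorname{Prob}\{V(\mathbf x_j)>1\}\le C_0a_j,\qquad\mathbb E\|\bar u_{j,t}\|^2\le C_02^{-j}a_j.\tag{4.2}$$

By the Borel–Cantelli lemma, almost surely $G_j$ holds and $V(\mathbf x_j)\le1$ for all large $j$.

We first show that $h_j$ converges. The points $x_i$ with $i>2^j$ are independent of $\bar u_{j,t}$, so

$$\mathbb E\sum_{2^j<i\le2^{j+1}}\bar u_{j,t}(x_i)^2\le C_0a_j.\tag{4.3}$$

By (2.3) and (4.1), $\sum_j(h_j-h_{j+1})_+<\infty$ almost surely. Since $0\le h_j\le1$, the limit $h_\infty$ exists.

Next we verify (3.1) for the norms
$$\|f\|_j^2=\frac{2^j}{a_j}\|f\|^2+\frac1{b_j}\sum_{i\le2^{j+1}}f(x_i)^2.$$
From (2.2), (4.2), (4.3) and Lemma 5,

$$\mathbb E\|\bar u_{j,t}\|_j^2+\mathbb E\|\bar u_{j+1,t}\|_j^2\le C.\tag{4.4}$$

Let $\{\zeta_k\}$ be an $L^2_\mu$ orthonormal basis of $Z_{\mathbf x_{j+1}}$, and let $u_i$ be the cardinal functions of $\mathbf x_{j+1}$. Applying the Schwarz inequality to (2.1) gives
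$$c_j(t)\le2^{-j}a_j\sum_k\zeta_k(t)^2+b_j\sum_iu_i(t)^2.$$
Hence, by Lemma 5,

$$\int_Xc_j\,d\mu\le2a_jb_j+b_jV(\mathbf x_{j+1}).\tag{4.5}$$

Consider the following functions of the sequence $(x_i)$:
$$B_j=\Big(\int_Xc_j\,d\mu\Big)^{1/2}\Big(\int_X\big(\|\bar u_{j,t}\|_j+\|\bar u_{j+1,t}\|_j\big)^2d\mu(t)\Big)^{1/2}.$$
By (4.4), (4.5), Lemma 2 and the Schwarz inequality,
$$\mathbb E\big[B_j\mathbf 1_{\{V(\mathbf x_{j+1})\le1\}}\big]\le C\sqrt{a_jb_j}.$$
So $\sum_jB_j<\infty$ almost surely. By (4.2), also $\int\|\bar u_{j,t}\|^2d\mu(t)\to0$ almost surely.

Suppose $\operatorname{Prob}\{h_\infty>0\}>0$. By Fubini's theorem we can fix a sequence $(x_i)$ with the two properties just proved, a set $E$ of positive measure, a number $c>0$ and an index $j_0$, such that $G_j$ holds and $h_j\ge c$ for all $t\in E$ and $j\ge j_0$. The functions $f_{j,t}=u_{j,t}/h_j$, $j\ge j_0$, then satisfy the hypotheses of Proposition 1. This contradicts $\mu(E)>0$. ∎

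## 5. DERIVING THE RANK BOUND

*Proof of Theorem 1.* By symmetry $p_{2^j+1}=\mathbb Eh_j$, and this tends to zero by Proposition 2. For $2^j\ge m$, Lemmas 2 and 3 give
$$p_m\le p_{2^j+1}+C_0\sum_{k=m}^{2^j}\frac{e_k}k.$$
Letting $j\to\infty$ proves (1.5). ∎

*Proof of Corollary 1.* Integrating (1.3) over $\delta$ and using Lemma 1, we get $e_m=O(m^{-\Theta}\log^q(m+1))$. Theorem 1 applies with $\varepsilon_m$ a multiple of $m^{-\Theta/2}$, and (1.5) gives the rank bound.

It is standard that some minimizer has at most $\operatorname{rank}A$ nonzero coefficients [14]. Indeed, suppose the columns of $A$ on the support of a minimizer are dependent, and move along a null vector supported there. The ℓ¹ norm is locally affine on this line, hence constant by minimality. We may therefore move until a coefficient vanishes, and repeat. ∎

*Proof of Corollary 2.* By Theorem 1 it suffices to prove $\liminf p_m>0$.

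In case (a), the analytic function $\det(K(x_i,t_j))_{i,j\le k}$ is not identically zero for any $k$. So an off-diagonal block of $A$ of order $\lfloor m/2\rfloor$ is almost surely nonsingular.

In case (b), let $\mathcal P$ be the space of polynomials of degree at most that of the pieces of $\varphi$, and let $N=\dim\mathcal P$. For some $t\in X$, the restriction of $\Phi_t$ to $X$ is not in $\mathcal P$. By continuity of determinants, there is a nonempty open set $O$ of tuples $(\xi_0,\dots,\xi_N,t)\in X^{N+2}$ for which some combination of the evaluations at the $\xi_i$ annihilates $\mathcal P$ but not $\Phi_t$.

Choose $J$ with $2^{Jn}\le m<2^{(J+1)n}$. Call a dyadic cube of side $2^{-J}$ good if it contains sample points forming a rescaled tuple from $O$. For large $m$, each cube is good with probability bounded below. Now
$$\Phi(x,t)=\Phi_{<J}(x,t)+2^{J(n-2s)}\Phi(2^Jx,2^Jt),$$
where $\Phi_{<J}(\cdot,t)$ agrees with a member of $\mathcal P$ on each such cube. Also, $\Phi$ is invariant under simultaneous integer shifts and vanishes for $|x-t|>R$, for some $R$.

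So each good cube yields a nonzero combination of rows of $A$ that is supported on the sample points within distance $R2^{-J}$ of the cube. A fixed fraction of the good cubes can be chosen so that these supports are disjoint. Thus $\mathbb E\operatorname{rank}A\ge c'm$ for some $c'>0$. ∎

## 6. ATTAINING THE BOUNDS

In the first construction, the sample itself selects a small number of basis functions.

*Proof of Theorem 2.* Put $a=2r+1$, so that $1/a=1-\Theta$. Divide $[0,1]$, up to a countable set, into open intervals $J_k$ with lengths proportional to $k^{-a}$. Let $0\le b_k\le1$ be smooth, positive exactly on $J_k$, and equal to one on its middle half $J_k'$. Define
$$K(x,t)=\sum_kw_k\phi_k(x)b_k(t),$$
where $0<w_k\le2^{-k}$ is so small that the $k$th term has $C^k$ norm at most $2^{-k}$. Then $K$ is smooth. The range of $L_K$ is dense, because $L_Kb_k$ is a nonzero multiple of $\phi_k$.

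Let $S$ and $S'$ be the sets of indices $k$ for which $J_k$, respectively $J_k'$, contains a sample point. Then $\mathcal F_{\mathbf x}=\operatorname{span}\{\phi_k:k\in S\}$. With $\pi_k=\min\{1,m|J_k|\}$, we have $\operatorname{Prob}\{k\in S\}\asymp\pi_k$ and $\operatorname{Prob}\{k,l\in S\}\le\pi_k\pi_l$ for $k\ne l$. Hence

$$\mathbb E|S|\asymp m^{1-\Theta},\qquad\mathbb E|S|^2=O(m^{2-2\Theta}).\tag{6.1}$$

Write $|f|_m^2=\frac1m\sum_if(x_i)^2$, and use the same notation for vectors. We need the restricted isometry theorem for bounded orthonormal systems [4, Theorem 12.31]. For our system it gives an absolute constant $C$ with the following property. If $m\ge Cd\log^4N$, then with probability at least $1-N^{-\log^3N}$, every combination $f$ of at most $d$ of the functions $\phi_1,\dots,\phi_N$ satisfies $\|f\|^2\le2|f|_m^2$.

Take $d=\lceil m^{1-\Theta/2}\rceil$ and $N=\lceil m^{1+1/r}\rceil$. By (6.1), $|S|>d$ has probability $O(m^{-\Theta})$. The event $\max S>N$ has probability $O(mN^{-2r})=O(1/m)$. So, outside an event of probability $O(m^{-\Theta})$,

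$$\|f\|^2\le2|f|_m^2\qquad\forall f\in\mathcal F_{\mathbf x}.\tag{6.2}$$

Always $\operatorname{rank}A\le|S|$, with equality under (6.2). By (6.1) and the Schwarz inequality, $\mathbb E\operatorname{rank}A\asymp m^{1-\Theta}$.

Let $f_*=\sum_{k\in S'}c_k\phi_k$. It has a coefficient vector of ℓ¹ norm $\Omega=\sum_{k\in S'}|c_k|/w_k$, and
$$\mathbb E\|f_*-f_\rho\|^2\le\sum_kc_k^2e^{-m|J_k|/2}=O(m^{-2r/a})=O(m^{-\Theta}).$$
The same bound holds for $\mathbb E|f_*-f_\rho|_m^2$. To see this, form $f_*'$ in the same way from $x_2,\dots,x_m$. It is independent of $x_1$, and it differs from $f_*$ by at most one of its missing terms. Thus $\|f_*-f_*'\|_\infty^2\le2\|f_*'-f_\rho\|^2$, and so $\mathbb E(f_*-f_\rho)(x_1)^2\le6\,\mathbb E\|f_*'-f_\rho\|^2$.

The noise vector $\xi$ satisfies $\mathbb E|P\xi|_m^2\le M^2p_m$. Therefore $\eta=|P(y-f_*|_{\mathbf x})|_m$ satisfies $\mathbb E\eta^2=O(m^{-\Theta})$.

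Comparison with $f_*$ in (1.2) gives
$$|f_{\mathbf z,\lambda}-f_*|_m^2\le2\eta\,|f_{\mathbf z,\lambda}-f_*|_m+\lambda\Omega,$$
so $|f_{\mathbf z,\lambda}-f_*|_m^2\le4\eta^2+2\lambda\Omega$. Under (6.2) it follows that
$$\|f_{\mathbf z,\lambda}-f_\rho\|^2\le2\|f_*-f_\rho\|^2+16\eta^2+8\lambda\Omega\qquad\forall\lambda>0.$$
Let $\Delta$ be the sum of the first two terms when (6.2) holds, and $\Delta=\infty$ otherwise. This proves the first assertion. If $f_\rho=L_Kg$, then $c_k=w_k\int b_kg$. These coefficients decay exponentially and $\Omega\le\|g\|$, which proves the second. ∎

The second construction fits the noise by narrow spikes, as in [5]. A fixed kernel also contains wide spikes. We cancel them by using columns of $A$ whose corresponding rows vanish, which is possible only without symmetry.

*Proof of Theorem 3.* Let $\ell_k$ be the largest number of the form $p2^{-i}$, with $i\ge0$ an integer, that does not exceed $\sqrt{\varepsilon_{k^2}}/k$. These numbers decrease to zero, and $\sum\ell_k=\infty$ by Cauchy condensation. Lay half-open intervals $I_k$ of length $\ell_k$ end to end in $D=[0,p)$, returning to $0$ whenever $p$ is reached. They are dyadic subintervals of $D$, and they cover each point of $D$ infinitely often.

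Choose smooth functions $0\le\chi_k\le\mathbf 1_{I_k}$ such that $H_k=\{\chi_k\ne\mathbf 1_{I_k}\}$ has measure at most $4^{-k}$. Let $0\le b\le1$ be smooth, zero on $[0,p]$ and positive on $(p,1]$. Define
$$K(x,t)=\sum_k\chi_k(x)\big(s_k\chi_k(t)+w_kb(t)t^k\big).$$
Here $s_k,w_k\in(0,2^{-k}]$ are so small that the $k$th term has $C^k$ norm at most $2^{-k}$, and $w_{k+1}\le w_k/2$. The $s_k$ are fixed first. One more smallness condition on $w_{k+1}/w_k$ is imposed below.

Put $T_N(x,t)=\sum_{k>N}s_k\chi_k(x)\chi_k(t)$. Almost surely the sample points are distinct and lie in only finitely many $H_k$. Each sample point in $D$ is then isolated from the others by infinitely many $\chi_k$. So every $T_N$ has a positive definite matrix on the sample points in $D$. Since $K=T_0$ on $D\times D$ and the other rows of $A$ vanish, $\operatorname{rank}A$ is the number of sample points in $D$. Hence $p_m=p$, and $\mathcal L_{\mathbf z}$ consists of the members of $\mathcal F_{\mathbf x}$ that interpolate the data in $D$.

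Let $m$ be large and $N=\lfloor(1-p)m/2\rfloor$. With probability $1-O(1/m)$, there are at least $N$ sample points $t_1,\dots,t_N$ in $(p,1]$, and none in $\bigcup_{k>N}H_k$. We work on this event.

*The narrow interpolant.* For a vector $v$ indexed by the sample points in $D$, let
$$g_v=\sum_i\alpha_iT_N(\cdot,x_i)=\sum_{k>N}\gamma_k\chi_k,\qquad\gamma_k=s_k\sum_i\alpha_i\mathbf 1_{I_k}(x_i),$$
be its interpolant. We have $\|\alpha\|_1\le\Lambda\|v\|_\infty$, where the finite random variable $\Lambda$ does not depend on the $w_k$.

The sequence $\gamma$ is the unique minimizer of $\sum\gamma_k^2/s_k$ under the constraints $\sum_k\gamma_k\mathbf 1_{I_k}(x_i)=v_i$. Put
$$G_k=\sum_{N<l\le k,\ I_l\supset I_k}\gamma_l.$$
The intervals containing a given point form a decreasing chain. Along this chain the $\gamma_k$ are the increments of the $G_k$, starting from zero. The constraints say that $G_k\to v_i$ along the chain of $x_i$. Truncating all $G_k$ at $\pm\|v\|_\infty$ preserves the constraints and increases no increment in absolute value. By uniqueness, $|G_k|\le\|v\|_\infty$, and so $|\gamma_k|\le2\|v\|_\infty$.

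Thus $\sum\gamma_k\mathbf 1_{I_k}$ is bounded by $\|v\|_\infty$. It vanishes outside the union $U$ of those $I_k$, $k>N$, that contain a sample point. Since $N^2\ge m$ for large $m$,

$$\|g_v\|\le\|v\|_\infty\big(|U|^{1/2}+2^{1-N}\big),\qquad\mathbb E|U|\le m\sum_{k>N}\ell_k^2\le\frac mN\,\varepsilon_m.\tag{6.3}$$

*Cancelling the wide terms.* Given $c\in\mathbb R^N$, solve the Vandermonde system
$$\sum_{l\le N}\beta_lb(t_l)t_l^k=c_k/w_k,\qquad1\le k\le N.$$
Then $\sum_l|\beta_l|b(t_l)\le\Gamma\|c\|_\infty/w_N$, where the finite random variable $\Gamma$ does not depend on the $w_k$. Therefore

$$\sum_l\beta_lK_{t_l}=\sum_{k\le N}c_k\chi_k+R(c),\qquad\|R(c)\|_\infty\le2\Gamma\frac{w_{N+1}}{w_N}\|c\|_\infty,\tag{6.4}$$

with $R$ linear. Only finitely many $m$ correspond to each $N$. So we can choose the ratios $w_{N+1}/w_N$ successively so that
$$2\Gamma(1+\Lambda)\,w_{N+1}/w_N\le1/m$$
outside an event of probability $1/m$, which we also discard.

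Now $\sum_i\alpha_iK_{x_i}=g_v+\sum_{k\le N}c_k\chi_k$ with $\|c\|_\infty\le\Lambda\|v\|_\infty$. Subtracting (6.4) gives a linear map $v\mapsto\tilde g_v\in\mathcal F_{\mathbf x}$ with
$$\|\tilde g_v-g_v\|_\infty\le\|v\|_\infty/m.$$

*The least squares solution.* If $f_\rho$ is in the range of $L_K$, it is a series in the $\chi_k$ with coefficients $O(2^{-k})$. By (6.4), some $f_0\in\mathcal F_{\mathbf x}$ satisfies $\|f_0-f_\rho\|_\infty=O(1/m)$.

The map from $v$ to the values of $\tilde g_v$ at the sample points in $D$ is within $1/m$ of the identity in the maximum norm. Hence there is a $v$, with $\|v\|_\infty$ bounded by a nonrandom constant, such that $f=f_0+\tilde g_v$ interpolates the data in $D$. Then $f\in\mathcal L_{\mathbf z}$, and (6.3) gives $\|f-f_\rho\|^2\le C(|U|+m^{-2})$. Taking expectations and adding the probabilities of the discarded events, we obtain $e_m=O(\varepsilon_m+1/m)$. ∎

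## REFERENCES

1. P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler, Benign overfitting in linear regression, *Proc. Natl. Acad. Sci. USA*, **117** (2020), 30063-30070.
2. C. Brislawn, Traceable integral kernels on countably generated measure spaces, *Pacific J. Math.*, **150** (1991), 229-240.
3. S. Buchholz, Kernel interpolation in Sobolev spaces is not consistent in low dimensions, *Proc. COLT*, 2022.
4. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
5. M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart, Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension, *Proc. NeurIPS*, 2023.
6. F. He, M. He, L. Shi, X. Huang and J. A. K. Suykens, Learning analysis of kernel ridgeless regression with asymmetric kernel learning, arXiv:2406.01435.
7. D. Holzmüller, On the universality of the double descent peak in ridgeless regression, *Proc. ICLR*, 2021.
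8. S. Jeong and A. Townsend, Extending Mercer's expansion to indefinite and asymmetric kernels, arXiv:2409.16453.
9. Y. Li, H. Zhang and Q. Lin, Kernel interpolation generalizes poorly, arXiv:2303.15809.
10. J. Mourtada, Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices, *Ann. Statist.*, **50** (2022), 2157-2178.
11. A. Rakhlin and X. Zhai, Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon, *Proc. COLT*, 2019.
12. L. Shi, Y. L. Feng and D. X. Zhou, Concentration estimates for learning with ℓ¹-regularizer and data dependent hypothesis spaces, *Appl. Comput. Harmon. Anal.*, **31** (2011), 286-302.
13. L. Shi, X. Huang, Y. Feng and J. A. K. Suykens, Sparse kernel regression with coefficient-based $\ell_q$-regularization, *J. Mach. Learn. Res.*, **20** (2019), 1-44.
14. R. J. Tibshirani, The lasso problem and uniqueness, *Electron. J. Stat.*, **7** (2013), 1456-1490.
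15. Q. W. Xiao and D. X. Zhou, Learning by nonsymmetric kernels with data dependent spaces and ℓ¹-regularizer, *Taiwanese J. Math.*, **14** (2010), 1821-1836.
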